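# Self-Consistency Algorithms and a Single Reflection

Claude

*Autonomous unpublished manuscript*

Tarpey (1999) proved two results on the self-consistency algorithm for an elliptical distribution with mean zero and nonsingular covariance matrix $\Psi$. The iterates never span more dimensions than the initial set, and they never leave a principal component subspace. Both results are derived here from one reflection, which shows that a step of the algorithm carries a subset of a linear subspace $L$ into $\Psi L$. As in the original, nearest points are assumed to exist and be unique almost surely. The proof uses only the definition of an elliptical distribution and elementary properties of conditional expectation. It also covers singular scatter matrices and needs only first moments.

**Key Words:** Elliptical distributions; $k$-means algorithm; Principal components; Principal curves; Reflection; Subspace iteration.

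## 1. INTRODUCTION

In the terminology of Tarpey and Flury (1996), a random vector $\mathbf Y$ is *self-consistent* for $\mathbf X$ when

$$\mathcal E[\mathbf X|\mathbf Y]=\mathbf Y\quad\text{a.s.}\tag{1.1}$$

The principal curves of Hastie and Stuetzle (1989) and the principal points of Flury (1990) satisfy (1.1), with $\mathbf Y$ the point of the curve or finite set nearest to $\mathbf X$. Both are sought by alternately projecting and averaging. Tarpey (1999) formulated this iteration for arbitrary sets. His main results (Propositions 2 and 3) say that, for a centered elliptical distribution with nonsingular covariance matrix, it respects dimension bounds and principal component subspaces.

Tarpey's two proofs partition $\mathbf X$ into blocks and apply the regression formula

$$\mathcal E[\mathbf X_2|\mathbf X_1]=\Psi_{21}\Psi_{11}^{-1}\mathbf X_1,\tag{1.2}$$

which is quoted from the theory of elliptical distributions (Cambanis, Huang, and Simons 1981; Fang, Kotz, and Ng 1990). A related result is the principal subspace theorem of Tarpey, Li, and Flury (1995), which concerns fixed points of the iteration. Its Hilbert space version, due to Bali and Boente (2009), is likewise built on a form of (1.2). We know of no earlier proof of Tarpey's two propositions that avoids this formula.

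The proof given here replaces the regression calculation by a symmetry. In coordinates that make the distribution spherical, all the regions being averaged are symmetric about one subspace, so their means lie in that subspace. The device itself is classical. Reflections give the easy half of Eaton's (1986) characterization of spherical distributions and are one route to (1.2), and Tarpey (1995) studied self-consistent points under sign changes of the principal components. Our contribution is to apply a reflection directly to a step of the algorithm, which proves both propositions at once.

Section 2 illustrates the idea for the $k$-means algorithm, and Section 3 fixes the definitions. The complete proof is in Section 4. Two consequences for principal components appear in Section 5, and Section 6 compares the argument with the original.

## 2. $k$-MEANS ON A LINE

Let $\mathbf X=(\sigma Z_1,Z_2)'$, where $\sigma>0$ and $Z_1,Z_2$ are independent standard normal variables. Start the $k$-means algorithm for this distribution from $k$ distinct points on the line $x_2=mx_1$. The nearest of these points is determined by

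$$X_1+mX_2=\sigma Z_1+mZ_2.$$

In the $(z_1,z_2)$-plane, the clusters are therefore strips or half-planes perpendicular to $(\sigma,m)'$. Reflection in the line spanned by $(\sigma,m)'$ preserves each cluster and also the normal density. Hence every cluster mean lies on that line.

In the original coordinates the new points lie on the line spanned by $(\sigma^2,m)'$, so the slope has been divided by $\sigma^2$. For $\sigma>1$ this accounts for the drift toward the first principal component axis seen in the early iterations of Tarpey's (1999, fig. 2) simulation. The argument has used nothing about normality except a symmetry, and we now give it in general.

## 3. THE ALGORITHM AND THE MODEL

Let $\mathbf X$ be a $p$-variate random vector with finite mean, and let $S_0\subset\Re^p$ be measurable. For $j=0,1,2,\ldots$, the *self-consistency algorithm* of Tarpey (1999) performs two operations:

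1. Let $\mathbf Y_j$ be the point of $S_j$ nearest to $\mathbf X$.
2. Let $S_{j+1}$ be the support of $\tilde{\mathbf Y}_j=\mathcal E[\mathbf X|\mathbf Y_j]$.

As in that article, we consider runs for which Step 1 makes sense: the nearest point exists and is unique almost surely, and is a measurable function of $\mathbf X$. No other condition is placed on the sets $S_j$.

A random vector $\mathbf Z$ is *spherical* if $\mathbf R\mathbf Z$ has the same distribution as $\mathbf Z$ for every orthogonal matrix $\mathbf R$. We call $\mathbf X$ *elliptical with mean zero and scatter matrix* $\Psi$ if

$$\mathbf X=\mathbf A\mathbf Z,\qquad \Psi=\mathbf A\mathbf A',\tag{3.1}$$

for some matrix $\mathbf A$ and some spherical $\mathbf Z$ with $\mathcal E\|\mathbf Z\|<\infty$. Tarpey's setting, in which $\Psi$ is a nonsingular covariance matrix, is the case $\mathbf A=\Psi^{1/2}$, $\mathbf Z=\Psi^{-1/2}\mathbf X$. A *principal component subspace* is the span of any collection of eigenvectors of $\Psi$.

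## 4. THE ALGORITHM FOR ELLIPTICAL DISTRIBUTIONS

We first describe a single step.

**Proposition 1.** *Run the algorithm of Section 3 for an elliptical $\mathbf X$ with mean zero and scatter matrix $\Psi$. If $S_j$ lies in a linear subspace $L$, then $S_{j+1}$ lies in $\Psi L$.*

**Proof:** Let $\mathbf R$ be the reflection in $\mathbf A'L$, that is, the orthogonal matrix that fixes $\mathbf A'L$ pointwise and negates its orthogonal complement. The point $\mathbf Y_j$ is the $\mathbf y\in S_j$ that minimizes

$$\|\mathbf X-\mathbf y\|^2-\|\mathbf X\|^2=\|\mathbf y\|^2-2(\mathbf A'\mathbf y)'\mathbf Z.\tag{4.1}$$

Since $\mathbf R$ fixes $\mathbf A'\mathbf y$, replacing $\mathbf Z$ by $\mathbf R\mathbf Z$ changes neither the right side of (4.1) nor its minimizer $\mathbf Y_j$. Because $\mathbf Z$ is spherical, $(\mathbf R\mathbf Z,\mathbf Y_j)$ therefore has the same distribution as $(\mathbf Z,\mathbf Y_j)$, and

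$$\mathbf R\,\mathcal E[\mathbf Z|\mathbf Y_j]=\mathcal E[\mathbf R\mathbf Z|\mathbf Y_j]=\mathcal E[\mathbf Z|\mathbf Y_j]\quad\text{a.s.}$$

A vector fixed by $\mathbf R$ belongs to $\mathbf A'L$. Thus $\tilde{\mathbf Y}_j=\mathbf A\,\mathcal E[\mathbf Z|\mathbf Y_j]$ lies almost surely in the closed set $\mathbf A\mathbf A'L=\Psi L$, and so does its support. □

Parts (a) and (b) of the next result are Tarpey's Propositions 2 and 3, without the assumptions of full rank and finite variance.

**Proposition 2.** *Run the algorithm of Section 3 for an elliptical $\mathbf X$ with mean zero and scatter matrix $\Psi$, starting from a set $S_0$ in a linear subspace $L$ of dimension $q$. Then, for every $j\ge 0$,*

*(a) the span of $S_j$ has dimension at most $q$;*

*(b) if $L$ is a principal component subspace, then $S_j\subset L$.*

**Proof:** Proposition 1 and induction give

$$S_j\subset\Psi^jL.\tag{4.2}$$

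A linear map cannot increase dimension, which proves (a). It maps a span of its eigenvectors into itself, which proves (b). □

## 5. PRINCIPAL COMPONENTS

The results of this section are not needed for Proposition 2, but they follow quickly from the same inclusion. The first is the principal subspace theorem (Tarpey, Li, and Flury 1995; see also Tarpey and Flury 1996).

**Proposition 3.** *For $\mathbf X$ as in (3.1), if the algorithm reaches a steady state $S_{j+1}=S_j$, then the span of $S_j$ is a principal component subspace.*

**Proof:** Let $L$ be the span of $S_j$. Proposition 1 gives $L\subset\Psi L$, and $\dim\Psi L\le\dim L$ forces equality. The symmetric matrix $\Psi$ thus maps $L$ to itself, so $L$ has a basis of eigenvectors of $\Psi$. □

The sequence $\Psi^jL$ in (4.2) is the subspace iteration of numerical linear algebra (Golub and Van Loan 1996). Hastie and Stuetzle (1989) noted a related fact: their algorithm finds the first principal component when averaging is replaced by fitting a least squares line. The standard estimate for subspace iteration gives a rate for the unmodified algorithm.

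**Proposition 4.** *In the setting of Proposition 2, let $0<q<p$, and suppose the eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$ of $\Psi$ satisfy $\lambda_q>\lambda_{q+1}$. Write $\mathbf y^{(1)}$ for the first $q$ principal component coordinates of $\mathbf y$ and $\mathbf y^{(2)}$ for the rest. If $L=\{\mathbf y:\mathbf y^{(2)}=\mathbf B\mathbf y^{(1)}\}$ for a matrix $\mathbf B$ with operator norm $b$, then for $j\ge1$,*

$$\|\mathbf y^{(2)}\|\le b\,(\lambda_{q+1}/\lambda_q)^j\,\|\mathbf y^{(1)}\|\qquad\text{for all }\mathbf y\in S_j.$$

**Proof:** By (4.2), $\mathbf y=\Psi^j\mathbf u$ for some $\mathbf u\in L$. Then $\|\mathbf y^{(1)}\|\ge\lambda_q^j\|\mathbf u^{(1)}\|$ and $\|\mathbf y^{(2)}\|\le\lambda_{q+1}^j\,b\,\|\mathbf u^{(1)}\|$. □

This bounds the angle between the points of $S_j$ and the leading principal component subspace. It does not assert that the sets $S_j$ converge. For the initial line of slope one in Tarpey's (1999) Figures 5 and 6, Equation (4.2) gives the slopes $4^{-j}$ and $1.1^{-j}$, which quantifies the difference in speed observed there.

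## 6. DISCUSSION

The inclusion in Proposition 1 is implicit in Tarpey's calculation. In his coordinates, the $q$ spanning vectors he obtains are the columns of $\Psi(\mathbf I_q,\mathbf 0)'\Psi_{11}^{-1}$, and these span $\Psi L$. He reaches them by aligning $L$ with the coordinate axes, partitioning the vectors and the covariance matrix, quoting (1.2), and conditioning twice. His second proposition then takes another calculation, based on the spectral decomposition.

The proof in Section 4 uses none of these steps. It never determines a conditional distribution or a regression coefficient, since it is enough to know that the conditional mean is fixed by $\mathbf R$. No matrix is inverted, which is why $\Psi$ may be singular.

The elliptical assumption cannot be dropped from Proposition 1. Suppose $\mathbf X$ has mean zero and nonsingular covariance matrix $\Psi$, and that one step from any line $L$ through the origin produces a subset of $\Psi L$. Let $L$ be spanned by $\mathbf t$, and put $\mathbf Z=\Psi^{-1/2}\mathbf X$ and $\mathbf v=\Psi^{1/2}\mathbf t$. Conditioning on $\mathbf Y_0$ is the same as conditioning on $\mathbf t'\mathbf X=\mathbf v'\mathbf Z$, so $\mathcal E[\mathbf Z|\mathbf v'\mathbf Z]$ is a multiple of $\mathbf v$. Eaton (1986, theorem 1) proved that an integrable $\mathbf Z$ is spherical if $\mathcal E[\mathbf u'\mathbf Z|\mathbf v'\mathbf Z]=0$ for all nonzero perpendicular $\mathbf u$ and $\mathbf v$. Hence $\mathbf X$ is elliptical.
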